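# Calibration Prediction Intervals at the Rate of a Single Regression: A Conditional Dvoretzky–Kiefer–Wolfowitz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration Prediction Interval (PI) is read off from regressions of the indicators $1(Y\le y)$ on the covariates. Its endpoints move with the covariate, so its conditional coverage depends on the largest error over all thresholds at each covariate value. For a general regression class, such as Deep Neural Networks (DNN), the usual bound on this error is the regression rate raised to the power $2/3$. We show that fitting the thresholds separately can really lose this much, and that the loss is avoidable. Suppose that the conditional density is bounded by $\kappa$ and that the regression class has entropy $L$. Minimizing the logarithmic energy score then gives a mean squared conditional Kolmogorov error of order $\kappa L\log n/n$. A lower bound matches this order, including the logarithm. With a second estimator, we prove that for every class closed under affine shrinkage, three problems have the same minimax rate up to logarithms and a factor $\kappa$: one binary regression, conditional coverage, and estimation of the whole conditional distribution. The fat-shattering dimension determines this rate. Nothing is assumed about the covariate distribution or the smoothness of the conditional density.

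## 1 Introduction

A PI for a response $Y$ is most useful when its coverage is right given the future regressor $X_f$. Wu and Politis (2025) proposed the following construction. Fix a grid $q_1<\dots<q_g$ and regress each indicator $1(Y\le q_j)$ on $X$, for instance with a DNN. Make the fitted values monotone in $j$, and choose two grid points whose fitted values differ by at least $1-\alpha$. They call the result a calibration PI (cPI).

The method only asks that each *threshold function* $x\mapsto F(y|x)=\mathbb P(Y\le y\mid X=x)$ be learnable. One therefore hopes that the PI inherits the accuracy of the regression method, including any ability to avoid the curse of dimensionality.

The obstacle is that different values of $x$ use different thresholds. The quantity that controls the coverage of all such intervals is

$$
R(\widehat F)=\mathbb E\,\Delta(X_f)^2,\qquad \Delta(x)=\sup_y|\widehat F(y|x)-F(y|x)|, \tag{1}
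$$

with the supremum *inside* the expectation. Regression theory gives a bound $r_n$ on the mean squared error at each fixed threshold. If $Y\in[0,1]$ has conditional density at most $\kappa$ and $\widehat F(\cdot|x)$ is a Cumulative Distribution Function (CDF) on $[0,1]$, then $\Delta(x)^3\le3\kappa\int(\widehat F-F)^2dy$. This yields only

$$
R(\widehat F)\le(3\kappa r_n)^{2/3}. \tag{2}
$$

Without covariates there is no such loss. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) (DKW), a whole CDF is as easy to estimate as one probability. We ask whether a whole *conditional* CDF is as easy to estimate as one *conditional* probability, whatever the regression class. Up to logarithms it is, provided one regresses the indicators of intervals at all scales.

Sections 2 and 3 give two estimators, and Section 4 turns them into PIs. Section 5 states the theorems and Section 6 concludes. All proofs are in the Appendix.

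### 1.1 Our Contributions

1. We prove a conditional DKW inequality. Over any model whose threshold functions have entropy $L$, the minimizer of the logarithmic energy score has $R\lesssim\kappa L\log n/n$, with an exponential tail (Theorem 5.1).
2. We show that this order is exact, simultaneously in $\kappa$, $L$ and $n$. In particular, the logarithm that the classical inequality avoids is necessary here (Theorem 5.2).
3. We determine the minimax conditional coverage error, up to logarithms and a factor $\kappa$, for every class closed under affine shrinkage. It is the minimax error of one binary regression. The estimator that attains it needs neither $\kappa$ nor a user-chosen grid (Theorems 5.3 and 5.4).
4. We show that the exponent $2/3$ in (2) is attained by threshold-wise fitting and by minimizing the Continuous Ranked Probability Score (CRPS). This already happens for networks with five neurons (Theorem 5.5).

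### 1.2 Related Works

Regression on threshold indicators goes back to Foresi and Peracchi (1995); see also Chernozhukov, Fernández-Val and Melly (2013). The closest general theory is that of Madrid Padilla, Madrid Padilla and Chatterjee (2025). They obtain regression rates for monotone, bounded-variation and DNN classes, with the integral or supremum over $y$ *outside* the average over $x$. Their results reach (1) only through (2).

Coverage at a regression rate is known under more specific assumptions. Ohn (2026) treats jointly Hölder conditional densities, and Isaev et al. (2026) treat Hölder quantile functions with densities bounded above and below. Conrad et al. (2026) use localization in $x$. For an arbitrary class there is no neighbourhood to localize in, and simple threshold functions need not give simple quantile functions. We know of no earlier bound on (1) at the regression rate for general classes.

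The logarithmic kernel appears in the energy tests of Aslan and Zech (2005). Its score belongs to the family of Fourier scores (Gneiting and Raftery, 2007). Kunkel, Trabs and Gneiting (2026) find minimax rates for the Fourier divergences under smoothness assumptions, and this score lies at their phase transition.

Several proof devices are borrowed:

- PAC-Bayesian chaining is from Audibert and Bousquet (2007), and telescoping a functional across scales is from Talagrand (2014).
- Lemma 2.1(b) is an inequality of the type of Brezis and Gallouët (1980).
- Section 3 combines the Rademacher–Menshov dyadic decomposition with a penalized variant of the disagreement-based regression of Amortila, Cao and Krishnamurthy (2024).
- The lower bounds use the second moment method and the local packing argument of Yang and Barron (1999).

## 2 Calibration PI with the Logarithmic Energy Score

The pairs $(X_i,Y_i)$, $i\le n$, and $(X_f,Y_f)$ are i.i.d., and $n\ge4$. The covariate has an arbitrary law $P_X$ on an arbitrary space $\mathcal X$. Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$. We use two assumptions.

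- **A1** $Y\in[0,1]$, and for every $x$ its conditional density is at most $\kappa$.
- **A2** $F(y|\cdot)\in\mathcal F$ for every $y\in(0,1)$.

Write $\mathcal P(\mathcal F,\kappa)$ for the set of laws satisfying both. Constants $c,C>0$ are universal unless stated otherwise, and all estimators are taken to be measurable.

**Remark 2.1.** Compact support and a bounded conditional density are also assumed by Wu and Politis. In A2, each threshold may use its own member of $\mathcal F$, so the model is infinite-dimensional even when $\mathcal F$ is parametric.

### 2.1 Preliminary Analysis

For a CDF $G$ with bounded density on $[0,1]$, the logarithmic energy score is

$$
S(G,y)=2\int\log|y-u|\,dG(u)-\iint\log|u-v|\,dG(u)\,dG(v). \tag{3}
$$

For a compactly supported Lipschitz function $e$ on $\mathbb R$, put

$$
\|e\|_*^2=\iint_{a<b}\frac{(e(b)-e(a))^2}{(b-a)^2}\,da\,db,\qquad
\mathcal He(y)=\int\log|y-u|\,e'(u)\,du=\mathrm{p.v.}\!\int\frac{e(u)}{y-u}\,du .
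$$

**Lemma 2.1.** *Let $F,G$ be CDFs on $[0,1]$ with densities at most $\kappa$, and let $e=G-F$. Then:*

(a) $S(G,y)-S(F,y)=\|e\|_*^2+2\{\mathcal He(y)-\int\mathcal He\,dF\}$;

(b) $\int e^2\le\|e\|_*^2$, *and* $\sup|e|\le(1+\sqrt J)\|e\|_*+\kappa2^{-J}$ *for every integer* $J\ge1$;

(c) $\sum_{k\ge1}2^k\int(e(y)-e(y-2^{-k}))^2dy\le6\|e\|_*^2$.

### 2.2 The Main Idea

Integrating the squared losses of the threshold regressions gives the CRPS. By Lemma 2.1(a), the score (3) instead measures the squared errors of the probabilities of all *intervals*, with weight $(\text{length})^{-2}$.

An interval of length $\delta$ has an indicator with variance at most $\kappa\delta$. Its probability can therefore be learned with squared error $\kappa\delta L/n$. About $1/\delta$ such intervals tile $[0,1]$, so a whole scale costs only $\kappa L/n$. Meanwhile, Lemma 2.1(b) shows that $\|\cdot\|_*$ nearly controls the supremum.

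Adding up the scales would lose a further logarithm. The main step of our proof removes it, by showing that all scales share the same entropy $L$.

### 2.3 Algorithm of Calibration PI

**Algorithm 1.** *Input:* the sample, $X_f$, $\alpha$, and a family $\mathcal G$ of conditional CDFs that satisfy A1.

1. Find $\widehat F\in\mathcal G$ minimizing $n^{-1}\sum_iS(G(\cdot|X_i),Y_i)$, up to a tolerance $\kappa/n$.
2. Calibrate $\widehat F(\cdot|X_f)$ as in Section 4.

**Remark 2.2.** One may keep the architecture of Wu and Politis, with one network per grid point and linear interpolation between grid points. The fitted cell probabilities are restricted to $[0,\kappa/g]$, and (3) is an explicit quadratic function of them. Likelihood cannot replace (3): even without covariates, it is maximized by any density equal to $\kappa$ on tiny neighbourhoods of the observations.

## 3 Calibration PI with a General Regression Class

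Algorithm 1 pays for the entropy of the class at the fine resolution $1/n$. For large non-parametric classes we want to pay only at a resolution $\eta$ comparable to the target accuracy. We do so by ignoring small disagreements between candidates. Let $\sigma(t)=\operatorname{sign}(t)(|t|-8\eta)_+$.

**Algorithm 2.** *Input:* the sample, $X_f$, $\alpha$, $\mathcal F$ and $\eta>0$.

1. Let $g=2^J$ be the largest power of two not exceeding $n/2$. Sort the first $g-1$ responses into a grid $q_1<\dots<q_{g-1}$, which cuts $\mathbb R$ into $g$ cells. For $j=1,\dots,J$, group consecutive cells into $2^j$ intervals of $2^{J-j}$ cells each. These are the intervals of *level* $j$.
2. List the remaining covariates together with $X_f$ in uniformly random order as $x_1,\dots,x_m$, and relabel the responses accordingly. Give each training point an independent fair coin $\delta_i\in\{0,1\}$. Give $X_f$ the value $\delta_i=0$.
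3. Take a smallest $\eta$-cover of $\mathcal F$ in the maximum norm on these points, and add the constants $0$ and $1$. A *candidate* is a pair $(f,v)$, where $v\in\{1,\frac12,\dots,\frac1g\}$ and $f$ is a difference of two cover elements clipped to $[0,v]$. Let $\mathcal D$ be the set of candidates and $\lambda=8\log(n^2|\mathcal D|)/m$.
4. For each interval $I$ of each level, put $Z_i=2\delta_i1(Y_i\in I)$ and
$$
T\big((f,v),(f',v')\big)=\frac1m\sum_{i=1}^m\sigma\big(f'(x_i)-f(x_i)\big)\Big(Z_i-\frac{f(x_i)+f'(x_i)}2\Big)+\lambda(v-v').
$$
Let $(\hat f_I,\hat v_I)$ minimize $\max_{d'\in\mathcal D}T(d,d')$ over $d\in\mathcal D$.
5. Write $(-\infty,q_k]$ as a disjoint union of at most one interval per level. Let $\widehat H_k$ be the sum of the corresponding values $\hat f_I(X_f)$.
6. Apply the averaged correction of Wu and Politis: clip $\max_{l\le k}\widehat H_l$ and $\min_{l\ge k}\widehat H_l$ to $[0,1]$ and average them. Interpolate to a continuous CDF $\widehat F(\cdot|X_f)$, and calibrate it as in Section 4.

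## 4 Calibration Approaches

Let $\widehat I(x)$ be any interval to which $\widehat F(\cdot|x)$ gives mass $1-\alpha$. It may be equal-tailed, symmetric about a point prediction, or of minimal length. Directly from the definition of $\Delta$,

$$
\big|\mathbb P(Y_f\in\widehat I(x)\mid X_f=x,\text{ sample})-(1-\alpha)\big|\le2\Delta(x). \tag{4}
$$

Here "sample" includes any auxiliary randomness. The bound holds simultaneously for all levels and all calibration rules. For the same reason, the minimal-length PI is no longer than any interval with true conditional coverage at least $1-\alpha+2\Delta(x)$.

To guard against undercoverage, suppose that $\int\Delta^2dP_X\le\rho$, and raise the nominal level by $2\sqrt{\rho/\delta}$. Return the whole line if the raised level exceeds one. By (4) and Chebyshev's inequality, this *adjusted* PI has conditional coverage at least $1-\alpha$ outside a set of $P_X$-probability at most $\delta$.

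## 5 Theoretical Analysis

Table 1 summarizes some consequences of our results. The rate $\phi_n$ is defined in Remark 5.2.

**Table 1.** Bounds on the mean squared conditional coverage error, for fixed $\kappa$ and up to logarithms.

| Threshold functions | One regression | Bound from (2) | This paper |
|---|---|---|---|
| DNN of fixed size | $n^{-1}$ | $n^{-2/3}$ | $n^{-1}$ |
| Bounded variation on $[0,1]$ | $n^{-2/3}$ | $n^{-4/9}$ | $n^{-2/3}$ |
| Hierarchical compositions | $\phi_n$ | $\phi_n^{2/3}$ | $\phi_n$ |

### 5.1 A Sharp Conditional DKW Inequality

**Theorem 5.1.** *Assume A1. Suppose that for each $y$ the set $\{G(y|\cdot):G\in\mathcal G\}$ has a $1/n$-cover in supremum norm with at most $N$ elements. Put $L=\log(nN)$. Then Algorithm 1 satisfies*

$$
R(\widehat F)\le C\log n\,\Big\{\inf_{G\in\mathcal G}\mathbb E\|G(\cdot|X)-F(\cdot|X)\|_*^2+\frac{\kappa L}n\Big\}.
$$

*If $F\in\mathcal G$, then for every $t>0$,*

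$$
\mathbb P\Big(\int\sup_y|\widehat F(y|x)-F(y|x)|^2\,dP_X(x)>\frac{C\kappa(L+t)\log n}{n}\Big)\le4\exp(-t).
$$

**Remark 5.1.** For $\mathcal P(\mathcal F,\kappa)$, take $\mathcal G$ to be all conditional CDFs satisfying A1 and A2, and let $N=N(\mathcal F)$ be the $1/n$-covering number of $\mathcal F$. For ReLU networks on the unit cube with depth $D$ and $W$ parameters bounded by $B\ge1$, one has $L\lesssim WD\log(nBW)$. The tail bound and Section 4 then give a finite-sample, high-probability guarantee for the adjusted PI.

For the interpolated family of Remark 2.2, $N$ is at most squared and the approximation term is at most $8\kappa^2/g$. Hence every $g\ge\kappa n$ gives the same order.

**Theorem 5.2.** *Let $n$ exceed a universal constant, and let $\kappa\ge2$, $L\ge2\log^2n$ and $\kappa L\le\sqrt n$. There is a class $\mathcal F$ on a finite space with $\log(nN(\mathcal F))\le L$ such that*

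$$
\inf_{\widehat F}\ \sup_{\mathcal P(\mathcal F,\kappa)}R(\widehat F)\ge c\,\frac{\kappa L\log n}n .
$$

In this range, the worst-case minimax risk over classes of entropy $L$ therefore has exact order $\kappa L\log n/n$. Algorithm 1 attains it.

### 5.2 Conditional Coverage Is as Hard as One Regression

Define

$$
\kappa(P)=\sup\sum_I\sup_x\mathbb P(Y\in I\mid X=x),
$$

where the outer supremum is over finite partitions of $\mathbb R$ into intervals. This quantity is unchanged by increasing transformations of $Y$, and A1 implies $\kappa(P)\le\kappa$. Let $N_\eta$ be the largest $\eta$-covering number of $\mathcal F$ in the maximum norm on $n$ points, and put $L_\eta=\log(nN_\eta)$.

**Theorem 5.3.** *Let $Y$ have a continuous distribution on $\mathbb R$. Suppose that every $F(y|\cdot)$ is within $\eta$, in supremum norm, of a member of $\mathcal F\cup\{0,1\}$. Then Algorithm 2 satisfies*

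$$
R(\widehat F)\le C\log^2n\,\Big(\eta^2+\frac{\kappa(P)L_\eta}n\Big).
$$

**Remark 5.2.** Suppose that the threshold functions lie in a hierarchical composition class with uniform constants; the component functions may change with $y$. Let $\phi_n=\max n^{-2p/(2p+K)}$, where the maximum is over the smoothness $p$ and input dimension $K$ of the components. Kohler and Langer (2021) give ReLU classes with $\eta^2\lesssim\phi_n$ and $L_\eta/n\lesssim\phi_n$, up to logarithms. So the mean squared conditional coverage error has the dimension-free rate $\phi_n$, up to logarithms.

Call $\mathcal F$ *closed under affine shrinkage* if $a+tf\in\mathcal F$ whenever $f\in\mathcal F$, $a\in\mathbb R$, $|t|\le1$ and $a+tf$ is $[0,1]$-valued. The $[0,1]$-valued members of a bounded-variation ball have this property. So do those of a network class with a free output layer. Convexity is not required.

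The fat-shattering dimension $\mathrm{fat}_\varepsilon(\mathcal F)$ is the largest $D$ for which there are points $x_1,\dots,x_D$ and levels $r_1,\dots,r_D$ with the following property. For each $s\in\{\pm1\}^D$, some $f\in\mathcal F$ satisfies $s_i(f(x_i)-r_i)\ge\varepsilon$ for all $i$. Set

$$
\varepsilon_n=\inf\{\varepsilon>0:\ \mathrm{fat}_\varepsilon(\mathcal F)\le n\varepsilon^2\}.
$$

We compare three minimax risks, each with $P_X$ unrestricted.

- $R_{\rm reg}$ is the minimax value of $\mathbb E(\hat f(X_f)-f(X_f))^2$ for binary responses with success probability $f\in\mathcal F$.
- $R_{\rm cov}$ is the minimax mean square of the left side of (4), over all interval-valued procedures and over $\mathcal P(\mathcal F,\kappa)$.
- $R_{\rm cdf}$ is the minimax value of (1) over $\mathcal P(\mathcal F,\kappa)$.

**Theorem 5.4.** *Let $\mathcal F$ be nonempty and closed under affine shrinkage, and let $\kappa\ge2$ and $0<\alpha<1/2$. Then*

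$$
\frac{c_\alpha\,\varepsilon_n^2}{\log n}\ \le\ R_{\rm reg},\ R_{\rm cov},\ R_{\rm cdf}\ \le\ C\kappa\,\varepsilon_n^2\log^4n,
$$

*where $c_\alpha>0$ depends only on $\alpha$.*

### 5.3 The Loss from Fitting Thresholds Separately

Let $\mathcal F_5$ consist of the $[0,1]$-valued ReLU networks on $[0,1]$ with one hidden layer, five neurons and parameters in $[-2,2]$. Theorem 5.1 gives $R\lesssim\log^2n/n$ on $\mathcal P(\mathcal F_5,3)$.

For an endpoint $\hat q$ aimed at level $\tau\in(0,1)$, put $\mathcal E(\hat q)=\mathbb E(F(\hat q(X_f)|X_f)-\tau)^2$.

**Theorem 5.5.** *For all large $n$ there is a finite family $\mathcal G_0\subset\mathcal P(\mathcal F_5,3)$, with $X$ uniform, for which the following hold.*

(a) *Take any deterministic grid $0=q_0<\dots<q_g=1$. Let $\widehat H_0=0$ and $\widehat H_g=1$, and let every other $\widehat H_j$ be any estimator computed from $(X_i,1(Y_i\le q_j))_{i\le n}$. Let $\hat q^-(x)$ and $\hat q^+(x)$ be the first grid points at which $\max_{k\le j}\widehat H_k(x)$ and $\min_{k\ge j}\widehat H_k(x)$, respectively, reach $\tau$. Then*
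$$
\max_{\mathcal G_0}\{\mathcal E(\hat q^-)+\mathcal E(\hat q^+)\}\ge c_\tau n^{-2/3}.
$$

(b) *The $\tau$-quantile $\hat q$ of the empirical CRPS minimizer over $\mathcal G_0$ satisfies $\max_{\mathcal G_0}\mathcal E(\hat q)\ge c_\tau n^{-2/3}$.*

**Remark 5.3.** The endpoints in (a) come from the left-to-right and right-to-left corrections of Wu and Politis. If the fits do not cross, both equal the endpoint from their averaged correction. We make no claim about the averaged correction of crossing fits. In (b), changing only the score to (3) improves the error from $n^{-2/3}$ to $\log^2n/n$.

## 6 Conclusion

Under a bounded conditional density, a cPI can inherit the full rate of its regression class, up to logarithms. This is achieved by fitting intervals of the response at all scales. For classes of given entropy, the logarithmic energy score is optimal up to a universal constant.

The results have three limits. First, they concern the average over $X_f$, or all $x$ outside a set of small probability. They do not give coverage at every $x$, which is unattainable for classes containing arbitrarily narrow spikes (compare Lei and Wasserman, 2014). Second, they are statistical: Algorithm 1 needs a near-global minimizer, Algorithm 2 is not computationally efficient, and we report no experiments. Third, the logarithm in Theorem 5.2 is proved necessary for calibrating all intervals simultaneously. We do not know whether it is necessary at one fixed level.

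## Appendix A. Proof

### Proof of Lemma 2.1

(a) For $u<v$ in $[0,1]$ and large $A$,

$$
\int_{-A}^u\int_v^A\frac{db\,da}{(b-a)^2}=-\log(v-u)+\log(A/2)+O(1/A),
$$

uniformly in $u$ and $v$. Write $e(b)-e(a)=\int_a^be'$, use $\int e'=0$, and let $A\to\infty$. This gives $\|e\|_*^2=-\iint\log|u-v|\,e'(u)e'(v)\,du\,dv$. Substituting $G=F+e$ in (3) proves (a).

(b) The pairs with $a<0<b<1$ contribute $\int_0^1e(b)^2b^{-1}db\ge\int e^2$ to $\|e\|_*^2$.

Now fix $y$, and let $\bar e_\delta$ be the mean of $e$ on $[y,y+\delta]$. By Cauchy–Schwarz, $(\bar e_\delta-\bar e_{\delta/2})^2$ is at most the contribution of the rectangle $[y,y+\delta/2]\times[y+\delta/2,y+\delta]$ to $\|e\|_*^2$. These rectangles do not overlap for $\delta=1,\frac12,\dots$, so $|\bar e_1-\bar e_{2^{-J}}|\le\sqrt J\|e\|_*$. Finally, $|\bar e_1|\le\|e\|_*$, and $|e(y)-\bar e_{2^{-J}}|\le\kappa2^{-J}$ because $e$ is $\kappa$-Lipschitz.

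(c) Put $\omega(h)=\|e-e(\cdot-h)\|_2$, so that $\|e\|_*^2=\int_0^\infty\omega(h)^2h^{-2}dh$. The inequality $\omega(\delta)\le\omega(h)+\omega(\delta-h)$ gives $\omega(\delta)^2\le4\delta^{-1}\int_0^\delta\omega^2$. Divide by $\delta=2^{-k}$, sum over $k$, and use $\sum_{k:2^{-k}\ge h}4^k\le\frac43h^{-2}$. ∎

### Proof of Theorem 5.1

Fix $G^\circ\in\mathcal G$. For $G\in\mathcal G$, write $e=G-G^\circ$ and $e_y=e(y|\cdot)$. Then $\|e_y\|_\infty\le1$ and $\|e_y-e_{y'}\|_\infty\le\kappa|y-y'|$, and $e_y=0$ for $y\notin(0,1)$.

Let $\|\cdot\|_n$ be the empirical $L^2$ norm on $X_1,\dots,X_n$. Let $\|e\|_{*,n}^2$ and $\|e\|_{*,P}^2$ be the empirical and population means of $\|e(\cdot|X)\|_*^2$. With $\mathcal H$ acting in $y$, define the linear functional

$$
\nu(\varphi)=\frac1n\sum_{i=1}^n\Big\{\mathcal H\varphi(Y_i|X_i)-\mathbb E\big[\mathcal H\varphi(Y_i|X_i)\mid X_i\big]\Big\}.
$$

**Lemma A.1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\exp\Xi\le2$ such that, simultaneously for all $G\in\mathcal G$,*

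$$
-\nu(e)\le\tfrac18\|e\|_{*,n}^2+C\kappa(L+\Xi)/n .
$$

*Proof.* Condition on $X_1,\dots,X_n$. Let $\gamma\le48^{-2}$ be a constant to be chosen; the constants $C$ below do not depend on it. For integers $k$, put

$$
r_k=\kappa2^{-k},\qquad s_k=\gamma n/r_k,\qquad\theta_k=\sqrt\gamma/r_k,\qquad K=\lfloor\log_2n\rfloor.
$$

*Step 1: random approximations of $e_y$.* For $y\in(0,1)$, let $\mathcal S_y$ be the given cover at $y$, shifted by $-G^\circ(y|\cdot)$. For other $y$, let $\mathcal S_y=\{0\}$. Define

$$
Z_y(z;s,r)=\sum_{v\in\mathcal S_y}\exp(-s\|v-z\|_n^2)\,1(\|v-z\|_\infty\le r),\qquad\Phi_k(y)=-\log Z_y(e_y;s_k,r_k).
$$

Then $\Phi_k(y)$ is nondecreasing in $k$. Some element of $\mathcal S_y$ is within $1/n\le r_K$ of $e_y$, so

$$
-\log N\le\Phi_k(y)\le s_K/n^2\le1\qquad(k\le K). \tag{5}
$$

For $1\le k\le K$, let $Q_{k,y}$ be the law on $\mathcal S_y$ proportional to the terms of $Z_y(e_y;s_k,r_k)$. Let $Q_{0,y}$ be the point mass at $0$. For all $0\le k\le K$, we have $\|v-e_y\|_\infty\le r_k$ under $Q_{k,y}$. For $k\ge1$, Jensen's inequality gives

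$$
\tfrac12s_k\mathbb E_{Q_{k,y}}\|v-e_y\|_n^2\le\log\frac{Z_y(e_y;s_{k-1},r_k)}{Z_y(e_y;s_k,r_k)}\le\Phi_k(y)-\Phi_{k-1}(y). \tag{6}
$$

Put

$$
D_k=s_k\!\int\mathbb E_{Q_{k,y}}\|v-e_y\|_n^2\,dy,\qquad B_k=s_k\!\int\|e_y-e_{y-2^{-k}}\|_n^2\,dy,
$$

$$
c_k=\int(\Phi_k-\Phi_{k-3})\,dy+D_k+D_{k-1}+B_k .
$$

By (5) and (6), the $\Phi$ terms and the $D_k$ with $k\ge1$ are bounded by telescoping sums. Lemma 2.1(b,c) bounds $D_0+\sum_kB_k$ by $7s_0\|e\|_{*,n}^2$. Hence

$$
\sum_{k=1}^Kc_k\le CL+C\,\frac{\gamma n}\kappa\,\|e\|_{*,n}^2 . \tag{7}
$$

*Step 2: a reference law that does not depend on $G$.* Let $U$ be uniform on $[0,1]$, and let $T_k=U+2^{-k}\mathbb Z$. These grids are nested, and $\mathbb E\sum_{y\in T_k}\varphi(y)=2^k\int\varphi$ for every $\varphi\ge0$.

Under the law $Q$, given $U$, draw $v_{k,y}\sim Q_{k,y}$ independently for $y\in T_k$ and $0\le k\le K$.

Under the law $\Pi$, the variable $U$ is again uniform, and $v_{k,y}=0$ if $k=0$ or $y\notin(0,1)$. The other variables are drawn level by level, independently within each level. For $y\in T_k$, let $y'$ be the largest point of $T_{k-1}$ not exceeding $y$, and let $z=v_{k-1,y'}$. Draw $v_{k,y}$ in proportion to the terms of $Z_y(z;s_{k-1},4r_k)$, or uniformly if this sum is zero. The law $\Pi$ depends neither on $G$ nor on the responses.

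Under $Q$ we have $\|z-e_y\|_\infty\le3r_k$. So the ball of radius $4r_k$ about $z$ contains the support of $Q_{k,y}$, and it lies inside the ball of radius $r_{k-3}$ about $e_y$. Since $\|v-z\|_n^2\ge\frac12\|v-e_y\|_n^2-\|z-e_y\|_n^2$,

$$
\log Z_y(z;s_{k-1},4r_k)\le s_{k-1}\|z-e_y\|_n^2-\Phi_{k-3}(y).
$$

Also $s_{k-1}\|v-z\|_n^2-s_k\|v-e_y\|_n^2\le s_k\|z-e_y\|_n^2$. The logarithm of the ratio of the two conditional probabilities of $v_{k,y}$ is therefore at most

$$
\Phi_k(y)-\Phi_{k-3}(y)+\tfrac32s_k\|z-e_y\|_n^2 .
$$

Now use $\|z-e_y\|_n^2\le2\|z-e_{y'}\|_n^2+2\|e_{y'}-e_y\|_n^2$, and note that each $y'$ serves two points $y$. Let $\mathrm{KL}_k$ be the relative entropy of $Q$ with respect to $\Pi$, both restricted to $U$ and the levels up to $k$. The chain rule gives

$$
\mathrm{KL}_k\le C\sum_{l=1}^k2^lc_l . \tag{8}
$$

*Step 3: one link of the chain.* Let $V_k(y|x)$ interpolate the values $v_{k,y}(x)$ linearly in $y$, and put $d_k=V_k-V_{k-1}$. Note that $V_0=0$.

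At $y\in T_k$, the value $d_k(y|\cdot)$ is an average of at most two terms of the form

$$
(v_{k,y}-e_y)+(e_y-e_{y''})+(e_{y''}-v_{k-1,y''}),\qquad y''\in T_{k-1},\quad|y''-y|\le2^{-k}.
$$

Between points of $T_k$, the function $d_k$ is linear. Thus, under $Q$,

$$
\|d_k\|_\infty\le4r_k,\qquad\mathbb E_Q\int\|d_k(y|\cdot)\|_n^2\,dy\le Cc_k/s_k . \tag{9}
$$

M. Riesz's inequality, with the constant of Pichorides (1972), states that $\|\mathcal H\varphi\|_p\le\pi\cot(\frac{\pi}{2p})\|\varphi\|_p\le2p\|\varphi\|_p$ for $p\ge2$. Suppose that $|\varphi|\le4r_k$ and that $Y$ has density at most $\kappa$. Since $(2p)^p/p!\le6^p$, the variable $W=\mathcal H\varphi(Y)$ satisfies

$$
\log\mathbb E\exp\{-\theta_k(W-\mathbb EW)\}\le\sum_{p\ge2}\frac{\theta_k^p\,\mathbb E|W|^p}{p!}\le\kappa\sum_{p\ge2}(6\theta_k)^p(4r_k)^{p-2}\!\int\!\varphi^2\le72\kappa\theta_k^2\!\int\!\varphi^2 .
$$

By independence of the responses and Fubini's theorem, the variable

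$$
M_k=\mathbb E_\Pi\Big[1(\|d_k\|_\infty\le4r_k)\exp\Big\{-n\theta_k\nu(d_k)-72\kappa n\theta_k^2\!\int\!\|d_k(y|\cdot)\|_n^2\,dy\Big\}\Big]
$$

has expectation at most one. It does not depend on $G$. The variational inequality $\mathbb E_Qh\le\mathrm{KL}_k+\log\mathbb E_\Pi\exp h$, together with (9), gives for every $G$

$$
-\mathbb E_Q\nu(d_k)\le\frac{\kappa}{n\sqrt\gamma}\Big\{2^{-k}(\mathrm{KL}_k+\log M_k)+Cc_k\Big\}. \tag{10}
$$

*Step 4: summation.* Let $\Xi=\sum_{k=1}^K2^{-k}\log\max(1,M_k)$. By convexity, $\mathbb E\exp\Xi\le2$. Summing (10) over $k$ and using (8) and (7), we get

$$
-\mathbb E_Q\nu(V_K)\le\frac{C\kappa(L+\Xi)}{n\sqrt\gamma}+C\sqrt\gamma\,\|e\|_{*,n}^2 .
$$

The remainder $e-V_K$ is supported in $[-1,2]$, bounded by $2r_K$, and $4\kappa$-Lipschitz in $y$. Hence, on $[0,1]$,

$$
|\mathcal H(e-V_K)|\le\int_0^2\frac{\min(8\kappa h,4r_K)}h\,dh\le\frac{C\kappa\log n}n .
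$$

Since $L\ge\log n$, choosing $\gamma$ small enough proves the lemma. ∎

Now let $e=\widehat F-G^\circ$. By Lemma 2.1(a) and the definition of $\widehat F$,

$$
\|\widehat F-F\|_{*,n}^2\le\|G^\circ-F\|_{*,n}^2-2\nu(e)+\kappa/n .
$$

Therefore $\|e\|_{*,n}^2\le4\|G^\circ-F\|_{*,n}^2-4\nu(e)+2\kappa/n$, and Lemma A.1 gives

$$
\|e\|_{*,n}^2\le8\|G^\circ-F\|_{*,n}^2+C\kappa(L+\Xi)/n . \tag{11}
$$

It remains to pass to $P_X$. Fix $a<b$, and put $\delta=b-a$ and $u=\min(\kappa\delta,1)$. As $G$ varies, the functions $w=e_b-e_a$ are bounded by $u$. They have a $2/n$-cover by at most $N^2$ functions $\bar w$, also bounded by $u$.

Write $\|\cdot\|$ for the $L^2(P_X)$ norm. Since $1-\exp(-t)\ge t/2$ on $[0,1]$,

$$
\mathbb E\exp\{nu^{-2}(\tfrac12\|\bar w\|^2-\|\bar w\|_n^2)\}\le1 .
$$

Summing over the cover gives a variable $\xi_{ab}\ge0$ with $\mathbb E\exp\xi_{ab}\le2$ such that, for all $w$,

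$$
\|w\|^2\le8\|w\|_n^2+Cu^2(L+\xi_{ab})/n+C/n^2 .
$$

Use this bound when $\delta\ge1/(\kappa n)$, and use $\|w\|^2\le\kappa^2\delta^2$ otherwise. Integrate with weight $\delta^{-2}$. For each $\delta$, only a set of $a$ of measure at most $2$ contributes, and $\int_0^\infty u^2\delta^{-2}d\delta=2\kappa$. Hence

$$
\|e\|_{*,P}^2\le8\|e\|_{*,n}^2+C\kappa(L+\Xi')/n, \tag{12}
$$

where $\Xi'$ is a weighted average of the $\xi_{ab}$. By convexity, $\mathbb E\exp\Xi'\le2$.

We may assume $\kappa\le n$, because $\Delta\le1$. Lemma 2.1(b) with $J=\lceil\log_2n\rceil$ gives

$$
\int\Delta^2dP_X\le C\log n\,\big(\|e\|_{*,P}^2+\|G^\circ-F\|_{*,P}^2\big)+2\kappa/n .
$$

Insert (11) and (12). Taking expectations and the infimum over $G^\circ$ proves the first claim. Taking $G^\circ=F$ and using $\mathbb P(\max(\Xi,\Xi')>t)\le4\exp(-t)$ proves the second. ∎

### Proof of Theorem 5.2

The idea is to stack $J\asymp\log n$ undetectable perturbations. Each is placed where the previous one is positive, so that their heights add. Put

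$$
m=\lfloor\kappa/2\rfloor,\qquad J=\lfloor\tfrac18\log_2n\rfloor,\qquad M=\lfloor\exp(L/(2J))\rfloor,\qquad t^2=\frac{m\log M}{32n}.
$$

For large $n$, the hypotheses give $M\ge n^4$, $m2^J\le n$ and $t2^{J+2}\le1/2$.

*Construction.* A *node* is a half-open dyadic interval $v\subset[0,1)$ of length $2^{-j}$, with $0\le j<J$. Let $\psi_v$ be the tent of height $1$ on its left half minus the tent of height $1$ on its right half. Then $|\psi_v'|=2^{j+2}$ on $v$, and $\int\psi_v'^2=2^{j+4}$.

The functions $\psi_v'$ are orthogonal. Indeed, if $w\subsetneq v$, then $\psi_v'$ is constant on each half of $w$, and $\psi_w'$ integrates to zero on each half of $w$.

A sequence $z=(z_0,\dots,z_{J-1})\in\{\pm1\}^J$ defines a path. Start from $v_0=[0,1)$, and let $v_{j+1}$ be the left half of $v_j$ if $z_j=1$ and the right half otherwise. Put

$$
G_z(u)=u+t\sum_{j<J}z_j\psi_{v_j}(u).
$$

This is a CDF on $[0,1]$ with density in $[\frac12,\frac32]$.

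Let $X=(B,\omega)$. Here $B$ is uniform on $\{0,\dots,m-1\}$, and the $\omega_{v,l}$ are independent fair signs, indexed by nodes $v$ and $l\in\{1,\dots,M\}$. The parameter is a table of *keys* $k(b,v)\in\{1,\dots,M\}$. It determines a path $z^k(X)$ recursively through $z_j=\omega_{v_j,k(B,v_j)}$. Given $X$, let $mY-B$ have CDF $G_{z^k(X)}$. The conditional density of $Y$ is at most $3m/2\le\kappa$.

Let $\mathcal F$ be the set of all resulting threshold functions. At $y=(b+u)/m$, the threshold function depends only on the $J$ keys $k(b,v)$ with $u\in v$. It is also $\kappa$-Lipschitz in $y$. Thus $N(\mathcal F)\le2\kappa nM^J$, and $\log(nN(\mathcal F))\le L$ for large $n$.

*The path of $X_f$ cannot be learned.* Let $\mathbf P$ be the law of $(\text{sample},X_f,z^k(X_f))$ when the keys are independent and uniform. Let $\mathbf P_0$ be the law with the same covariates, under which each $mY_i-B_i$ is uniform given $X_i$, and $z$ is uniform and independent of everything else. For fixed $k$, the likelihood ratio with respect to $\mathbf P_0$ is

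$$
2^J\,1(z=z^k(X_f))\prod_{i=1}^n(1+h_k(X_i,Y_i)),\qquad h_k(X,Y)=G'_{z^k(X)}(mY-B)-1 .
$$

Suppose that the tables $k$ and $k'$ agree in $A$ entries. Given $B$, a path visits a node $v$ of length $2^{-j}$ with probability $2^{-j}$. This event depends only on signs attached to strict ancestors of $v$. Orthogonality of the $\psi_v'$ therefore gives

$$
0\le\mathbb E_0h_kh_{k'}\le16t^2A/m,\qquad\text{so}\qquad(1+\mathbb E_0h_kh_{k'})^n\le M^{A/2}.
$$

At each node, both paths take a prescribed step with probability $\frac12$ if the keys agree, and with probability $\frac14$ otherwise. Hence $2^J\,\mathbb P(z^k(X_f)=z^{k'}(X_f))\le2^A$.

For independent tables, $A$ is binomial with at most $n$ trials and success probability $1/M$. It follows that

$$
1+\chi^2(\mathbf P,\mathbf P_0)\le\mathbb E(2\sqrt M)^A\le(1+2/\sqrt M)^n\le\exp(2/n).
$$

So the total variation distance between $\mathbf P$ and $\mathbf P_0$ tends to zero.

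*The loss.* Let $z,z'$ be independent and uniform, and let $U$ be uniform on the last interval $v_J$ of the path $z$. Given $z_0,\dots,z_j$, the point $U$ is uniform on $v_{j+1}$, where $z_j\psi_{v_j}$ is a unit tent. Hence $\mathbb E(G_z(U)-U)=tJ/2$.

The event $z_0'\ne z_0$ has probability $\frac12$ and is independent of $(z,U)$. On this event, $G_{z'}(U)\le U$. Therefore $\mathbb E\|G_z-G_{z'}\|_\infty\ge tJ/4$.

For any estimator, put $\widehat G(u)=\widehat F((B_f+u)/m\mid X_f)$ and $\ell=\min(\|\widehat G-G_z\|_\infty,2tJ)$. Under $\mathbf P_0$, the function $\widehat G$ is independent of $z$. Since $\|G_z-G_{z'}\|_\infty\le2tJ$, the triangle inequality gives $\mathbb E_0\ell\ge tJ/8$. Thus $\mathbb E_{\mathbf P}\ell\ge tJ/16$ for large $n$. The Bayes risk is at least $(tJ/16)^2\ge c\kappa L\log n/n$. ∎

### Proof of Theorem 5.3

Condition on the grid. First consider an ideal experiment in which $X_f$ also receives a fair coin and $Y_f$ is available. Condition also on $x_1,\dots,x_m$, and write $\|\cdot\|_m$ for the empirical norm on these points. Note that $n/2\le m\le n$ and $\lambda\le CL_\eta/n$.

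*One interval.* Let $p(x)=\mathbb P(Y\in I\mid X=x)$ and $u_I=\sup_xp(x)$. Let $v^*$ be the smallest clipping level that is at least $u_I$, so $v^*\le2u_I+1/g$. Each threshold function is within $2\eta$ of the cover. Hence some candidate $d^*=(f^*,v^*)$ has $|f^*-p|\le4\eta$ at all $x_i$.

For a candidate $d=(f,v)$, put $w=\sigma(f^*-f)$. Since $w(f^*-f)=w^2+8\eta|w|$, at each design point we have

$$
w\Big(Z-\frac{f+f^*}2\Big)=w(Z-p)+w(p-f^*)+\frac{w(f^*-f)}2\ge w(Z-p)+\frac{w^2}2 .
$$

The $Z_i$ are independent, lie in $[0,2]$, and satisfy $\mathbb EZ_i=p(x_i)$ and $\mathbb EZ_i^2\le2v^*$. Also $|w|\le v+v^*$. With $\theta=1/(8(v+v^*))$,

$$
\log\mathbb E\exp\{-\theta w(Z-p)\}\le\theta^2w^2\,\mathbb EZ^2\le\theta w^2/4 .
$$

By Markov's inequality, $m^{-1}\sum w(Z-p)\ge-\|w\|_m^2/4-\lambda(v+v^*)$, except with probability at most $\exp(-m\lambda/8)=1/(n^2|\mathcal D|)$. So, with probability at least $1-n^{-2}$,

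$$
T(d,d^*)\ge\|w\|_m^2/4-2\lambda v^*\qquad\text{for all }d\in\mathcal D .
$$

On this event, antisymmetry of $T$ gives $\max_dT(d^*,d)\le2\lambda v^*$. The selected candidate $\hat d$ therefore has $T(\hat d,d^*)\le2\lambda v^*$. With $w_I=\sigma(f^*-\hat f_I)$, we conclude that

$$
|\hat f_I-p|\le12\eta+|w_I|,\qquad\mathbb E\|w_I\|_m^2\le16\lambda(2u_I+1/g)+n^{-2}. \tag{13}
$$

*All thresholds.* Let $E_i$ be the largest error, over the grid, of the sums in Step 5 evaluated at $x_i$. Each sum uses at most one interval per level, so

$$
E_i^2\le2(12\eta J)^2+2J\sum_Iw_I(x_i)^2 .
$$

Within one level, $\sum_Iu_I\le\kappa(P)$. Since $\kappa(P)\ge1$, (13) gives

$$
\mathbb E\,\frac1m\sum_iE_i^2\le CJ^2(\eta^2+\lambda\kappa(P)).
$$

Now remove the conditioning on the design. In the ideal experiment, the position of $X_f$ is uniform and independent of the listed data. So the same bound holds for the expected squared error at $X_f$. The actual algorithm is the ideal experiment conditioned on the coin of $X_f$ being $0$. This event has probability $\frac12$, so the bound at most doubles.

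*Correction and interpolation.* The true values $F(q_k|X_f)$ are nondecreasing and lie in $[0,1]$. Running maxima, running minima, clipping and averaging therefore do not increase the largest error on the grid. Interpolation adds at most the largest conditional cell probability. Given the grid,

$$
\mathbb E\max_{\text{cells }I}\mathbb P(Y\in I\mid X_f)^2\le\sum_{\text{cells }I}u_I\,\mathbb P(Y\in I)\le\kappa(P)\max_{\text{cells }I}\mathbb P(Y\in I).
$$

The last maximum is the largest of $g$ uniform spacings. Its mean is at most $(1+\log g)/g$, which completes the proof. ∎

### Proof of Theorem 5.4

The class contains all constants in $[0,1]$, so $n^{-1/2}\le\varepsilon_n\le1/2$.

*Upper bounds.* Take $\eta=8\varepsilon_n$. We may assume $\eta<1$, since otherwise the claim is trivial. Then $d=\mathrm{fat}_{\eta/4}(\mathcal F)$ satisfies $1\le d\le4n\varepsilon_n^2\le n$. The covering theorem of Alon et al. (1997) gives $\log N_\eta\le Cd\log^2(n/\eta)$; see Anthony and Bartlett (1999, Theorem 12.8).

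Theorem 5.3 and (4) now bound $R_{\rm cdf}$ and $R_{\rm cov}$. For $R_{\rm reg}$, run Step 4 once with the binary response, and use (13) and the same conditioning argument.

*A hard family.* Fix $\beta=(\alpha+\frac12)/2$. Let $\psi=-1$ on $[0,\beta]\cup[1-\beta,1]$, and let $\psi=2\beta/(1-2\beta)$ in between. Take $\varphi=tf$ with $f\in\mathcal F$ and $0<t\le c_0$, where $c_0$ is small and depends only on $\alpha$.

For $R_{\rm cov}$ and $R_{\rm cdf}$, use the conditional density $1+\varphi(x)\psi(y)$. For $R_{\rm reg}$, use the success probability $\frac12+\varphi$. Closure under affine shrinkage places these laws in the respective models. The relative entropy between two of them is at most $C_\alpha\|\varphi-\varphi'\|^2$ per observation, where the norm is that of $L^2(P_X)$.

We claim that in each problem, the errors of any fixed decision at $x$ under $\varphi$ and under $\varphi'$ sum to at least $\frac\alpha2|\varphi(x)-\varphi'(x)|$. This is clear for regression, and for the CDF by looking at $y=\beta$.

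For an interval $I\subset[0,1]$, put $\ell=1-|I|$. Its miscoverage is $\ell-\varphi(x)\int_I\psi$.

- If $\alpha/2\le\ell\le\beta$, then $\psi=-1$ outside $I$. Hence $\int_I\psi=\ell$, and the two miscoverages differ by $\ell|\varphi(x)-\varphi'(x)|$.
- Otherwise $|\ell-\alpha|\ge2c_0$. Since $|\int_I\psi|\le1$, each error is at least $c_0\ge|\varphi(x)-\varphi'(x)|$.

This proves the claim.

*Local packing.* Let $\varepsilon=\varepsilon_n/2$ and $D=\lceil n\varepsilon^2\rceil\le\mathrm{fat}_\varepsilon(\mathcal F)$. Let $P_X$ be uniform on $D$ shattered points. The Varshamov–Gilbert bound gives at least $\exp(D/8)$ sign patterns at mutual Hamming distance at least $D/4$. The corresponding functions are at mutual distance at least $\varepsilon$.

Let $M(\delta)$ be the largest size of a subfamily with mutual distances exceeding $\delta$. Let $J\le C\log n$ be the least integer with $2^{-J}<\varepsilon$. Since $M(1)=1$, some $\delta=2^{-j}\ge\varepsilon/2$ has $M(\delta)\ge\exp(D/(8J))\,M(2\delta)$. A maximal $2\delta$-separated family is a $2\delta$-cover. So one ball of radius $2\delta$ contains $M'\ge\max(2,\exp(D/(8J)))$ functions that are $\delta$-separated.

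Choose $t=\min\{c_0,\ c_1\delta^{-1}\sqrt{\log M'/n}\}$, with $c_1$ small and depending only on $\alpha$. The relative entropies between the sample laws are then at most $(\log M')/20$. Every test among these laws has worst-case error probability at least $1/4$, by Fano's inequality if $M'\ge3$ and by Pinsker's inequality if $M'=2$. By the claim, each of the three risks is at least

$$
c_\alpha t^2\delta^2\ge c_\alpha'\min\{\varepsilon^2,D/(Jn)\}\ge c_\alpha''\,\varepsilon_n^2/\log n.\qquad∎
$$

### Proof of Theorem 5.5

Constants here may depend on $\tau$. Let $h=c_1n^{-1/3}$ with $c_1$ small, and let $\Lambda(t)=(1-|t|)_+$. For $1\le r\le\lfloor1/(8h)\rfloor$, put $x_r=4hr$, $y_r=(\tau+x_r)/2$, and

$$
b_r(y,x)=h\,\Lambda\Big(\frac{y-y_r}h\Big)\Lambda\Big(\frac{x-x_r}h\Big).
$$

Let $F_0(y|x)$ be $2y-x$ clipped to $[0,1]$. Let $\mathcal G_0$ consist of the functions $F_s=F_0+\sum_rs_rb_r$ with $s_r=\pm1$.

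On the support of $b_r$ we have $|2y-x-\tau|\le3h$. So for large $n$, each $F_s$ is a conditional CDF with density at most $3$. At each $y$, at most one bump is active. Each threshold function thus uses two neurons for the ramp and three for the bump, and lies in $\mathcal F_5$. Moreover,

$$
s_r\big(F_s(y_r|x)-\tau\big)\ge h/2\qquad\text{whenever }|x-x_r|\le h/4. \tag{14}
$$

The union of these sets of $x$ has measure bounded below by a positive constant.

(a) Let $q_j$ be the largest grid point not exceeding $y_r$. Flipping $s_r$ changes $F_s(q_j|x)$ by at most $2h$, on a set of length at most $2h$ where this probability is close to $\tau$. The relative entropy between the two laws of the data available to $\widehat H_j$ is therefore at most $Cnh^3$. For small $c_1$, their total variation distance is at most $1/2$.

Take $s$ uniform and $x$ as in (14). With probability at least $1/4$, one of the following occurs:

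- $s_r=-1$ and $\widehat H_j(x)\ge\tau$, which forces $\hat q^-(x)\le y_r$;
- $s_r=1$ and $\widehat H_j(x)<\tau$, which forces $\hat q^+(x)>y_r$.

In either case, by (14), that endpoint misses its level by at least $h/2$. Integrating over $x$ gives the bound $ch^2$.

(b) The empirical CRPS is $\sum_i\int(G(y|X_i)-1(Y_i\le y))^2dy$. The bumps do not overlap, so the $r$-th sign of the minimizer is the sign of $\sum_iW_i$, where

$$
W_i=\int b_r(y,X_i)\{1(Y_i\le y)-F_0(y|X_i)\}\,dy .
$$

We have $|\mathbb EW_i|=\iint b_r^2\le4h^4$. Also $|W_i|\le h^2\,1(|X_i-x_r|\le h)$, so $\mathbb E|W_i|^3\le2h^7$.

When $|X_i-x_r|\le h/2$, the events $Y_i\le y_r-h$ and $Y_i>y_r+h$ have conditional probabilities bounded below. The values of $W_i$ on these two events differ by at least $h^2/2$. Hence $\operatorname{Var}W_i\ge ch^5$.

By the Berry–Esseen theorem, the fitted sign is wrong with probability at least

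$$
\tfrac12-C\sqrt{nh^3}-C/\sqrt{nh}\ge\tfrac14 .
$$

In that case, (14) applied to both the fitted and the true CDF shows that the fitted quantile misses its level by at least $h/2$ for $|x-x_r|\le h/4$. Summing over $r$ gives the bound $ch^2$. ∎
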